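\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\N{\mathcal N}
\def\F{\mathcal F}
\def\ii{\mathrm i}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[The law of a regression of order statistics]{Order statistics from overlapping samples:\\ when the law of a regression determines the parent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{i:m}$ and $X_{j:n}$, $m\le n$, be order statistics from an iid sample and from its extension. We ask whether the law of the random variable $\E(X_{i:m}|X_{j:n})$ determines the parent distribution, among continuous parents for which $X_{i:m}$ is integrable. We show that the largest dimension of a family of parents sharing this law equals the number of zeros of two explicit polynomials in the right half-plane when $i\le j\le n-m+i$, and is zero otherwise. The parent is determined for all $i,j,n$ if $m\le5$, and this fails for $m=6$. If $i$, $m-i$, $j-i$ and $n-m+i-j$ all grow in proportion to $n$, the dimension is asymptotic to an explicit positive multiple of $n$. If moreover $i/m$ and $j/n$ have different limits, a dimension of order $n$ is reached by positive densities on $[0,1]$ of any prescribed finite smoothness.

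In contrast, the law of the dual regression $\E(X_{j:n}|X_{i:m})$ always determines a continuous parent for which $X_{j:n}$ is integrable. For partially overlapping samples we obtain a lower bound on the dimension, under conditions on the ranks and the overlap.

\bigskip
\noindent MSC 2020 \textit{Subject Classifications}: Primary: 62E10; secondary: 62G30, 30C15
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) with a continuous distribution function $F$, called the parent. For $0\le r<m\le n$ let $X_{i:m}$ be the $i$th order statistic (os) of $X_1,\ldots,X_m$ and let $X_{j:n}^{(r)}$ be the $j$th os of $X_{r+1},\ldots,X_{r+n}$. When $r=0$ the samples are nested and we drop the superscript. Characterizations of $F$ by regressions of os's from nested samples were given by Ahsanullah and Nevzorov (2000), Weso\l owski and Gupta (2001) and Do\l egowski and Weso\l owski (2015). For related uniqueness problems see Gupta and Kirmani (2008) and Bieniek and Maciag (2018).

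L\'opez-Bl\'azquez, Su and Weso\l owski (2019), referred to as LSW, found the joint law of $(X_{i:m},X_{j:n}^{(r)})$ and asked how much the conditional expectation of one of these os's given the other reveals about $F$. They proved, for parents with a positive density on an interval, that each of the regression functions of
$$
\E(X_{1:n}|X_{1:m}),\qquad \E(X_{n:n}|X_{m:m}),\qquad \E(X_{i:m+1}|X_{i:m}),\qquad \E(X_{j:n}|X_{1:1})
$$
determines $F$. In the case $r=1$, $m=n=2$ they compared two parents at equal quantile levels and arrived at a linear equation for the difference of the quantile functions.

Here we find how far comparison at equal quantile levels can go. Write $\E(X_{i:m}|X_{j:n}^{(r)})=h_F(X_{j:n}^{(r)})$ and let $Q_F$ be the quantile function of $F$. We will see that knowing $h_F\circ Q_F$ is the same as knowing the \emph{law of the random variable} $\E(X_{i:m}|X_{j:n}^{(r)})$. Two parents will be called \emph{equivalent} if this law is the same for both. This is different information from the regression function $h_F$, and we make no claim about identifiability from $h_F$ alone.

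For $1\le p<\infty$ let $\F_p$ be the set of continuous parents with $\E|X_{i:m}|^p<\infty$. The \emph{dimension} of a family of parents is that of the affine hull of their quantile functions. Let $d_p$ be the largest dimension of a family of equivalent parents in $\F_p$. Thus $d_p=0$ means that the law of the regression determines the parent within $\F_p$. Put
$$
i'=m-i+1,\qquad L=j-i,\qquad R=n-m-L .
$$
For any non-negative integers $L,M,R$ define
\begin{equation}\label{P}
P_{L,M,R}(\zeta)=\sum_{s=0}^{L}\binom{\zeta+s-1}{s}\binom{L+M+R-s}{M},
\end{equation}
and for $\tau\ge0$ let $Z_{L,M,R}(\tau)$ be the number of zeros of this polynomial with $\Re\zeta>\tau$, counted with multiplicity.

In Section \ref{sec2} we prove that for nested samples with $L,R\ge0$
$$
d_1=Z_{L,m-i,R}(0)+Z_{R,i-1,L}(0),
$$
with a similar formula for $d_p$. For nested samples with $L<0$ or $R<0$, and for the dual regression $\E(X_{j:n}|X_{i:m})$, the parent is always determined. For $L,R\ge0$ and $0<r<\min\{i,i'\}$ we obtain a lower bound of the same form.

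In Section \ref{sec3} we locate the zeros. For nested samples, $d_1=0$ whenever $m\le5$. On the other hand, for large $n$ the uniform distribution belongs to a two-dimensional family of parents with the same law of $\E(X_{1:6}|X_{n-24:n})$. When $i,i',L,R$ grow in proportion to $n$, we compute the limit of $d_p/n$ and show that it is positive. Two proofs are postponed to the Appendix.

The problem amounts to deciding when the conditional laws of one os given the other form a complete family, the identification condition of Newey and Powell (2003). We know of no earlier study of this for overlapping os's. The closest phenomenon is the example of Rossberg (1972), in which the law of a spacing does not determine the parent even up to location; see also Cho, Luo and Xiao (2024). Several of our tools are borrowed. Zeros of a transform are the classical source of incompleteness in location families, see Mattner (1993). Conditional expectations that preserve polynomials were used for maximal correlation by Papadatos and Xifara (2013) and L\'opez-Bl\'azquez and Salamanca-Mi\~no (2014). Our analysis of \eqref{P} for large parameters follows the pattern of Szeg\H o (1924) and of Janson and Norfolk (2009), who treated sections of the exponential and binomial series.

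\section{Dimension of families of equivalent parents}\label{sec2}

We first reduce equivalence of parents to a linear integral equation. We then turn it into a system of differential equations and count the solutions that are admissible at each end of $(0,1)$.

\subsection{A linear equation for quantile functions}
Let $U_1,U_2,\ldots$ be iid uniform on $(0,1)$, and put $V=U_{i:m}$ and $W=U_{j:n}^{(r)}$. The reflection $U_k\mapsto1-U_k$ exchanges $i$ with $i'$ and $L$ with $R$.

Given $W=u$, the vector $(U_{r+1},\ldots,U_{r+n})$ is distributed as a uniformly random arrangement of
$$
u\xi_1,\ \ldots,\ u\xi_{j-1},\ u,\ u+(1-u)\xi_{j+1},\ \ldots,\ u+(1-u)\xi_n ,
$$
where the $\xi_k$ are iid uniform. The arrangement, the $\xi_k$ and $U_1,\ldots,U_r$ are independent. Let $V_u$ be the value of $V$ in this construction. It is non-decreasing in $u$. For $g$ with $\E|g(V)|<\infty$ put $Tg(u)=\E\,g(V_u)$, so that $\E(g(V)|W)=Tg(W)$. Identifying functions equal almost everywhere, let
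$$
\N_p=\{g:\ \E|g(V)|^p<\infty,\ Tg=0\}.
$$

\begin{lemma}\label{equiv}
Parents $F,G\in\F_p$ are equivalent if and only if $Q_F-Q_G\in\N_p$. In particular, $d_p\le\dim\N_p$.
\end{lemma}

\begin{proof}
Take $X_k=Q_F(U_k)$. Since $F$ is continuous, $Q_F$ is strictly increasing, so $X_{j:n}^{(r)}$ and $W$ generate the same $\sigma$-field. Hence $\E(X_{i:m}|X_{j:n}^{(r)})=TQ_F(W)$, that is, $h_F\circ Q_F=TQ_F$ almost everywhere. The functions $TQ_F$ and $TQ_G$ are non-decreasing. Two non-decreasing functions of $W$ have the same law if and only if they agree almost surely.
\end{proof}

For $g$ with $\E|g(V)|<\infty$, $i\le k\le m$ and $i'\le\ell\le m$ define
\begin{equation}\label{Y}
Y_k(u)=\frac{k}{u^k}\int_0^u t^{k-1}g(t)\,dt,\qquad
\tilde Y_\ell(u)=\frac{\ell}{(1-u)^\ell}\int_u^1(1-t)^{\ell-1}g(t)\,dt .
\end{equation}
The integrals converge because the density of $V$ is proportional to $t^{i-1}(1-t)^{i'-1}$.

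\begin{lemma}\label{rep}
There are polynomials $a,\alpha_k,\beta_\ell$, which are constant if $r=0$, such that
\begin{equation}\label{T}
Tg=a\,g+\sum_{k=i}^m\alpha_kY_k+\sum_{\ell=i'}^m\beta_\ell\tilde Y_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $t<u$. Fix $k$ of the indices $1,\ldots,m$, of which $e$ are at most $r$. Given $W=u$, the probability that all these $k$ observations are at most $t$ is a constant times $t^e(t/u)^{k-e}=u^e(t/u)^k$. The inclusion-exclusion formula for the probability that at least $i$ of $m$ events occur involves only $k\ge i$. Therefore
$$
\P(V_u\le t)=\sum_{k=i}^m\alpha_k(u)\left(\tfrac tu\right)^k,\qquad t<u .
$$
By reflection, $\P(V_u>t)=\sum_{\ell=i'}^m\beta_\ell(u)\left(\tfrac{1-t}{1-u}\right)^\ell$ for $t>u$. Now \eqref{T} holds with $a(u)=\P(V_u=u)=1-\sum_k\alpha_k(u)-\sum_\ell\beta_\ell(u)$.
\end{proof}

\subsection{Overlapping samples - a lower bound}\label{lower}
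In this subsection we assume that
\begin{equation}\label{C}
L\ge0,\qquad R\ge0,\qquad r<\min\{i,i'\},
\end{equation}
and we write
$$
Z_0=Z_{L,\,m-i-r,\,R+r},\qquad Z_1=Z_{R,\,i-1-r,\,L+r}.
$$
We will use the independence of ranks and os's, and the following formula of Do\l egowski and Weso\l owski (2015):
\begin{equation}\label{DW}
\P(U_{i:m}=U_{k:n})=\binom{k-1}{i-1}\binom{n-k}{m-i}\Big/\binom nm,\qquad i\le k\le n-m+i .
\end{equation}
Conditioning on how many of $U_1,\ldots,U_r$ fall below $u$ gives
\begin{equation}\label{atom}
a(u)=\sum_{e=0}^r\binom re u^e(1-u)^{r-e}\,\P(U_{i-e:m-r}=U_{j:n}).
\end{equation}
By \eqref{C} and \eqref{DW} all the probabilities here are positive, so $a>0$ on $[0,1]$.

Consider the following linear system on $(0,1)$ for $y=(Y_i,\ldots,Y_m,\tilde Y_{i'},\ldots,\tilde Y_m)$:
\begin{equation}\label{sys}
\begin{gathered}
uY_k'=k(g-Y_k),\qquad (1-u)\tilde Y_\ell'=\ell(\tilde Y_\ell-g),\\
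\text{where}\quad g=-\frac1a\Big(\sum_k\alpha_kY_k+\sum_\ell\beta_\ell\tilde Y_\ell\Big).
\end{gathered}
\end{equation}
We allow complex values. This does not change $\dim\N_p$, since $T$ is real. The space $S$ of solutions of \eqref{sys} has dimension $i+i'=m+1$. Let $H_0$ and $H_1$ be the spaces of solutions that extend holomorphically to $0$ and to $1$, respectively, and put
$$
S_0(\kappa)=\{y\in S:\ y=o(u^\kappa),\ u\to0\},\qquad
S_1(\kappa)=\{y\in S:\ y=o((1-u)^\kappa),\ u\to1\}.
$$

The next lemma is a standard fact about regular singular points. A short proof is in the Appendix.

\begin{lemma}\label{ode}
Let $A$ be a matrix function holomorphic at $0$ and let $\kappa$ be real. The solutions of $uy'=A(u)y$ with $y=o(u^\kappa)$ as $u\to0^+$ form a space whose dimension is the number of eigenvalues of $A(0)$ with real part greater than $\kappa$, counted with multiplicity. For some $\varepsilon>0$ all of them are $O(u^{\kappa+\varepsilon})$.
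\end{lemma}

\begin{lemma}\label{dims}
We have $\dim H_0=i$, and a non-zero element of $H_0$ does not vanish at $0$. Moreover,
$$
\dim S_0(\kappa)=\begin{cases} i+Z_0(i+\kappa),& -i\le\kappa<0,\\ Z_0(i+\kappa),&\kappa\ge0.\end{cases}
$$
The same holds at the point $1$, with $H_1,S_1,i',Z_1$ in place of $H_0,S_0,i,Z_0$.
\end{lemma}

\begin{proof}
Near $0$ the system has the form $uy'=A(u)y$ with $A$ holomorphic. The last $i$ rows of $A(0)$ vanish. Its upper left block $B$ has entries $-k\delta_{kh}-k\alpha_h(0)/a(0)$, $i\le k,h\le m$. This is a diagonal matrix plus a matrix of rank at most one, so
\begin{equation}\label{char}
\det(zI-A(0))=z^i\,\frac{\sigma(z)}{a(0)}\prod_{k=i}^m(z+k),\qquad
\sigma(z)=a(0)+\sum_{k=i}^m\frac{k\alpha_k(0)}{k+z}.
\end{equation}

At $u=0$ only the terms with $e=0$ remain in \eqref{atom} and in the proof of Lem. \ref{rep}. Hence $a(0)$ and $\alpha_k(0)$ are the constant coefficients belonging to the nested pair $(U_{i:m-r},U_{j:n})$. For $\Re z>-i$ this gives
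$$
\sigma(z)=\E\left[\left(\tfrac{U_{i:m-r}}{U_{j:n}}\right)^z;\ U_{i:m-r}\le U_{j:n}\right]
=\sum_{k=i}^j\P(U_{i:m-r}=U_{k:n})\,\frac{\Gamma(k+z)\Gamma(j)}{\Gamma(k)\Gamma(j+z)},
$$
because $U_{k:n}/U_{j:n}$ has the beta law with parameters $k$ and $j-k$ when $k<j$. Inserting \eqref{DW} and $k=i+s$ we get
\begin{equation}\label{symbol}
\sigma(z)=\frac{\Gamma(j)\,\Gamma(i+z)}{\binom n{m-r}\Gamma(i)\,\Gamma(j+z)}\;P_{L,\,m-i-r,\,R+r}(i+z).
\end{equation}
The formula for $\dim S_0(\kappa)$ follows from \eqref{char}, \eqref{symbol} and Lem. \ref{ode}.

Since $\sigma>0$ on $[0,\infty)$, the block $B$ is invertible, $\ker A(0)$ has dimension $i$, and no positive integer is an eigenvalue of $A(0)$. Thus $y\mapsto y(0)$ is a bijection from the formal power series solutions onto $\ker A(0)$. Every formal power series solution of $uy'=A(u)y$ converges near $0$, see Coddington and Levinson (1955), Ch. 4, Th. 3.1. This proves the claims on $H_0$. The claims at $1$ follow by reflection.
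\end{proof}

\begin{lemma}\label{iso}
The map $y\mapsto g$ defined in \eqref{sys} is an isomorphism of $S_0(-i/p)\cap S_1(-i'/p)$ onto $\N_p$. Its inverse is given by \eqref{Y}.
\end{lemma}

\begin{proof}
Let $g\in\N_p$ and define $y$ by \eqref{Y}. Then $y$ is locally absolutely continuous and, by \eqref{T}, satisfies \eqref{sys} almost everywhere. So $y\in S$. As $u\to0$, H\"older's inequality gives
$$
|Y_k(u)|\le ku^{-i}\Big(\int_0^ut^{i-1}|g(t)|^p\,dt\Big)^{1/p}u^{i(1-1/p)}=o(u^{-i/p})
$$
and
$$
\tilde Y_\ell(u)=O\Big(1+\int_u^{1/2}|g(t)|\,dt\Big)=O(u^{-(i-1)/p}).
$$
Thus $y\in S_0(-i/p)$, and by reflection $y\in S_1(-i'/p)$.

Conversely, let $y$ lie in both spaces. By Lem. \ref{ode}, for some $c$ and some $\varepsilon\in(0,1/p)$,
\begin{equation}\label{growth}
|y(u)|+|g(u)|\le c\,u^{-i/p+\varepsilon}(1-u)^{-i'/p+\varepsilon},
\end{equation}
so $\E|g(V)|^p<\infty$. The system says that $(u^kY_k)'=ku^{k-1}g$, and $u^kY_k\to0$ at $0$ because $k\ge i$. Hence $Y_k$ is given by \eqref{Y}, and likewise $\tilde Y_\ell$. Now \eqref{T} and the definition of $g$ give $Tg=0$.
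\end{proof}

We say that a parent is \emph{$C^K$-regular} if it has a density which is positive and of class $C^K$ on a compact interval and vanishes elsewhere.

\begin{theorem}\label{general}
Assume \eqref{C}.
\begin{itemize}
\item[(i)] For $1\le p<\infty$,
$$
d_p=\dim\N_p\ge Z_0\left(i-\tfrac ip\right)+Z_1\left(i'-\tfrac{i'}p\right).
$$
\item[(ii)] For every integer $K\ge0$, the uniform distribution on $[0,1]$ belongs to a family of equivalent $C^K$-regular parents of dimension at least $Z_0(i+K+1)+Z_1(i'+K+1)$. At the cost of at most two dimensions all their supports can be taken equal to $[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The inequality follows from Lem. \ref{dims}, Lem. \ref{iso} and $\dim S=i+i'$. By \eqref{growth} and \eqref{sys}, the derivative of every $g\in\N_p$ is bounded in modulus by a multiple of
$$
q(u)=u^{-1-i/p+\varepsilon}(1-u)^{-1-i'/p+\varepsilon}.
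$$
Let $Q$ be a primitive of $q$. Then $\E|Q(V)|^p<\infty$. For all real $g$ near zero in the finite-dimensional space $\N_p$, the function $Q+g$ has a positive derivative, so it is the quantile function of a parent in $\F_p$. By Lem. \ref{equiv}, $d_p=\dim\N_p$.

(ii) Let $y\in S_0(K+1)$. Lem. \ref{ode} and repeated differentiation of $y'=A(u)y/u$ show that $y^{(k)}=O(u^{K+1-k+\varepsilon})$. So $y$ is of class $C^{K+1}$ up to $0$. The same holds at $1$. By Lem. \ref{dims}, the space
$$
\big(H_0\oplus S_0(K+1)\big)\cap\big(H_1\oplus S_1(K+1)\big)
$$
has at least the stated dimension. By Lem. \ref{iso} it is mapped injectively into $\N_1\cap C^{K+1}[0,1]$. For real $g$ in the latter space with $\max|g'|<1$, the function $u+g(u)$ is the quantile function of a $C^K$-regular parent equivalent to the uniform one. Its support is $[0,1]$ if $g(0)=g(1)=0$.
\end{proof}

\subsection{Nested samples - the exact dimension}
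For $r=0$ the lower bound is attained, because of the following property of $T$.

\begin{lemma}\label{poly}
If $r=0$, then $T$ maps the space of polynomials bijectively onto itself. If also $L,R\ge0$, then $S=H_0\oplus H_1$.
\end{lemma}

\begin{proof}
The coefficients in \eqref{T} are constant. So $T$ maps $u^s$ to a polynomial of degree at most $s$, in which the coefficient of $u^s$ is
$$
a+\sum_k\frac{k\alpha_k}{k+s}+\sum_\ell\frac{\ell\beta_\ell}{\ell+s}
=\E\left[\min\left\{\tfrac VW,\tfrac{1-V}{1-W}\right\}^s\right]>0 .
$$
This proves the first claim.

The system \eqref{sys} now reads $y'=\big(\tfrac{A_0}u+\tfrac{A_1}{1-u}\big)y$ with constant matrices $A_0,A_1$. Let $y\in H_0\cap H_1$. It continues analytically along every path in $\mathbb C\setminus\{0,1\}$. It is holomorphic in a neighbourhood of $[0,1]$, which contains loops generating the fundamental group of $\mathbb C\setminus\{0,1\}$. Hence $y$ is entire. For $|u|\ge2$ we have $|y'|\le c|y|/|u|$, so Gronwall's inequality along rays shows that $y$ has polynomial growth. Thus $y$ and the corresponding $g$ are polynomials. By Lem. \ref{iso}, $Tg=0$. So $g=0$, and then $y=0$. Finally, $\dim H_0+\dim H_1=\dim S$.
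\end{proof}

\begin{theorem}\label{main}
Let $r=0$ and $1\le p<\infty$. If $i\le j\le n-m+i$, then
\begin{equation}\label{exact}
d_p=\dim\N_p=Z_{L,m-i,R}\left(i-\tfrac ip\right)+Z_{R,i-1,L}\left(i'-\tfrac{i'}p\right).
\end{equation}
For all other $j$ we have $d_p=\dim\N_p=0$.
\end{theorem}

\begin{proof}
Let $L,R\ge0$. The spaces $S_0(-i/p)$ and $S_1(-i'/p)$ contain $H_0$ and $H_1$, respectively. By Lem. \ref{poly} their sum is $S$, so the inequality in Th. \ref{general}(i) is an equality.

If $R=0$, the right-hand side of \eqref{exact} vanishes. Indeed, $P_{0,i-1,L}$ is a positive constant, and $P_{L,M,0}(\zeta)=\binom{\zeta+L+M}{L}$ by the Chu-Vandermonde identity
\begin{equation}\label{CV}
\sum_{s=0}^{L+R}\binom{\zeta+s-1}{s}\binom{L+M+R-s}{M}=\binom{\zeta+L+M+R}{L+R}.
\end{equation}

Now write $T_j$ for $T$ and let $n-m+i\le j<n$. Then $V$ is one of $U_{1:n},\ldots,U_{j:n}$, with a rank independent of the os's. The Markov property of os's gives
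$$
T_{j+1}g(u)=\frac j{u^j}\int_0^ut^{j-1}\,T_jg(t)\,dt .
$$
So $T_{j+1}g=0$ implies $T_jg=0$. By induction from $R=0$ we get $\N_p=\{0\}$ for $R<0$. The case $L<0$ follows by reflection.
\end{proof}

For the dual regression there are no exceptions.

\begin{theorem}\label{dual}
For all $m\le n$ and all ranks $i,j$, the law of $\E(X_{j:n}|X_{i:m})$ determines the parent among continuous parents with $\E|X_{j:n}|<\infty$.
\end{theorem}

\begin{proof}
Suppose that $F$ and $G$ give the same law, and let $\psi=Q_F-Q_G$. The construction of $V_u$ and the proof of Lem. \ref{equiv} apply with the two samples exchanged, so $\E(\psi(W)|V)=0$. For every polynomial $g$ we then have
$$
\E[\psi(W)\,Tg(W)]=\E[\psi(W)g(V)]=0 .
$$
By Lem. \ref{poly}, $\E[\psi(W)W^s]=0$ for all $s=0,1,\ldots$. Hence $\psi=0$ almost everywhere.
\end{proof}

\section{Identifiability and its limits}\label{sec3}

From now on $r=0$, except in Remark \ref{last}. In statements about $P_{L,M,R}$ alone, $L,M,R$ are arbitrary non-negative integers. We start with a second form of this polynomial. Put
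\begin{equation}\label{Phi}
\Phi(\zeta)=\Phi_{L,M,R}(\zeta)=\sum_{s=0}^{\min\{L,M\}}\ \prod_{h=0}^{s-1}\frac{\theta_h}{\zeta+1+h},\qquad
\theta_h=\frac{(L-h)(M-h)}{R+1+h}.
\end{equation}

\begin{lemma}\label{second}
We have $P_{L,M,R}(\zeta)=\binom{\zeta+L}{L}\binom{M+R}{M}\Phi(\zeta)$. Consequently, $Z_{L,M,R}(\tau)$ counts the zeros of $\Phi$ with $\Re\zeta>\tau$, and $Z_{L,M,R}=Z_{M,L,R}$.
\end{lemma}

\begin{proof}
It is enough to consider positive integers $\zeta$. Count the subsets of $\{1,\ldots,\zeta+L+M+R\}$ of size $\zeta+M$ that have at least $\zeta$ elements in $\{1,\ldots,\zeta+L\}$. Sorting them by their $\zeta$th smallest element gives \eqref{P}. Sorting them by the number of elements in $\{1,\ldots,\zeta+L\}$ gives $\sum_{s\ge0}\binom{\zeta+L}{L-s}\binom{M+R}{M-s}$, which is the right-hand side.
\end{proof}

\subsection{Cases in which the parent is determined}

\begin{proposition}\label{stable}
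\begin{itemize}
\item[(i)] If $\min\{L,M\}\le4$ or $R\le1$, then $Z_{L,M,R}(0)=0$.
\item[(ii)] If $\tau\ge0$ and $LM\le(\tau+1)(R+1)$, then $Z_{L,M,R}(\tau)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The case $R=0$ follows from \eqref{CV}. For $R=1$ the same identity gives
$$
(L+1)!\,P_{L,M,1}(\zeta)=\prod_{h=0}^L(\zeta+M+1+h)-\prod_{h=0}^L(\zeta+h).
$$
When $\Re\zeta\ge0$ the first product has the larger modulus.

In the remaining case we may assume $L\le4$, by Lem. \ref{second}. The polynomial has degree $L$ and positive coefficients, which settles $L\le2$. Let $L\in\{3,4\}$. Put $c_s=\binom{L+M+R-s}{M}$ for $s\le L$, and $c_4=0$ if $L=3$. Then $24P_{L,M,R}(\zeta)=\sum_kp_k\zeta^k$, where
\begin{gather*}
p_0=24c_0,\qquad p_1=24c_1+12c_2+8c_3+6c_4,\\
p_2=12c_2+12c_3+11c_4,\qquad p_3=4c_3+6c_4,\qquad p_4=c_4 .
\end{gather*}
The ratios $c_{s+1}/c_s$ are non-increasing. So $c_1c_2\ge c_0c_3$, $c_2^2\ge c_1c_3\ge c_0c_4$ and $c_2c_3\ge c_1c_4$. Hence
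$$
p_1p_2\ge288c_1c_2+288c_1c_3+144c_2^2\ge3p_0p_3,\qquad
p_2p_3\ge48c_2c_3+6c_4p_2\ge2p_1p_4 .
$$
Therefore $p_0p_3^2+p_1^2p_4\le\frac56p_1p_2p_3<p_1p_2p_3$. For a cubic or quartic with positive coefficients, this is the Routh-Hurwitz condition for all zeros to have negative real parts, see Gantmacher (1959), Ch. XV.

(ii) We may assume $LM>0$. Put $x=\zeta+1$ and let $t_s(x)$ be the $s$th term of \eqref{Phi}. Summing the relations $(x+s)t_{s+1}=\theta_st_s$ gives
$$
(x-\theta_0)\Phi(\zeta)=x-\sum_{s=1}^{\min\{L,M\}}(s-1+\theta_0-\theta_s)\,t_s(x).
$$
The coefficients in the last sum are non-negative, and the identity shows that the sum equals $\theta_0$ at $x=\theta_0$. If $\Re x>\theta_0$, then $|t_s(x)|\le t_s(\theta_0)$. So the sum has modulus at most $\theta_0<|x|$, and $\Phi(\zeta)\neq0$. It remains to note that $\theta_0\le\tau+1$.
\end{proof}

\begin{theorem}\label{positive}
The law of $\E(X_{i:m}|X_{j:n})$ determines the parent within $\F_1$ in each of the following cases:
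\begin{itemize}
\item[(a)] $m\le5$;
\item[(b)] $i\le5$ and $j\le i+4$;
\item[(c)] $j\le i+1$ or $j\ge n-m+i-1$;
\item[(d)] $n-m\le6$.
\end{itemize}
It determines the parent among continuous parents with $\E|X_1|<\infty$ whenever
\begin{equation}\label{balanced}
\frac{i-1}m\le\frac j{n+1}\le\frac im .
\end{equation}
\end{theorem}

\begin{proof}
By Th. \ref{main} we may assume $L,R\ge0$. In each of the cases (a)--(d), Prop. \ref{stable}(i) applies to both terms of \eqref{exact}.

Condition \eqref{balanced} is equivalent to the two inequalities $L(m-i)\le i(R+1)$ and $R(i-1)\le i'(L+1)$. By Prop. \ref{stable}(ii), $Z_0(i-1)=Z_1(i'-1)=0$. Lem. \ref{dims} then gives $S_0(-1)=H_0$ and $S_1(-1)=H_1$. Let $F$ and $G$ be equivalent and have finite means. Then $g=Q_F-Q_G$ is integrable on $(0,1)$, so the solution \eqref{Y} lies in $S_0(-1)\cap S_1(-1)$. This space is trivial by Lem. \ref{poly}.
\end{proof}

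\subsection{Counterexamples}
The bound on $m$ in (a) and the bounds on $j$ in (b) and (c) cannot be relaxed, even for smooth parents with compact support. The number $6$ in (d) cannot be replaced by $12$.

\begin{theorem}\label{examples}
Fix an integer $K\ge0$ and one of the regressions
\begin{align*}
&\text{\rm(a)}\ \ \E(X_{1:6}|X_{N-24:N}), &&\text{\rm(b)}\ \ \E(X_{1:N}|X_{6:N+24}),\\
&\text{\rm(c)}\ \ \E(X_{1:N}|X_{N-1:2N}), &&\text{\rm(d)}\ \ \E(X_{1:N}|X_{9:N+12}).
\end{align*}
For all sufficiently large $N$ there is a family of $C^K$-regular parents, of dimension at least two and containing the uniform distribution, all of which give this regression the same law.
\end{theorem}

\begin{proof}
The triples $(L,m-i,R)$ are, respectively,
$$
(N-25,5,19),\qquad(5,N-1,19),\qquad(N-2,N-1,2),\qquad(8,N-1,4).
$$
Zeros of $\Phi$ in the right half-plane are not real, so they come in conjugate pairs. By Th. \ref{general}(ii) it suffices to find a zero whose real part tends to infinity with $N$.

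For fixed $L,R$ and $M\to\infty$, formula \eqref{Phi} gives, locally uniformly in $\Re x>0$,
$$
\Phi(Mx)\longrightarrow\binom{L+R}{L}^{-1}x^{-L}\sum_{k=0}^L\binom{L+R}{k}x^k .
$$
We use Hurwitz's theorem on zeros of limits and the symmetry in $L$ and $M$. For (a), (b) and (d) it is then enough to show that $\sum_{k\le5}\binom{24}kx^k$ and $\sum_{k\le8}\binom{12}kx^k$ have zeros with positive real part. If a real polynomial with positive leading coefficient has no such zero, then all its Hurwitz determinants are non-negative, by the Routh-Hurwitz criterion and continuity.

For a quintic with consecutive coefficients $b_0,\ldots,b_5$, taken in either order, the fourth Hurwitz determinant is
\begin{equation}\label{Delta}
(b_1b_2-b_0b_3)(b_3b_4-b_2b_5)-(b_1b_4-b_0b_5)^2 .
\end{equation}
For the coefficients $1,24,276,2024,10626,42504$ it equals
$$
4600\cdot9775920-212520^2=-195518400<0 .
$$
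For $\sum_{k\le8}\binom{12}kx^k$ the first column of the Routh table begins with $495$, $792$, $429$, $132$, $-13/2$. So the fourth determinant is again negative.

In case (c), dominated convergence in \eqref{Phi} gives, locally uniformly in $\Re x>0$,
$$
\Phi(LM/x)\longrightarrow\sum_{s\ge0}\frac{2x^s}{(s+2)!}=\frac{2(e^x-1-x)}{x^2}.
$$
By Hadamard's factorization theorem, $e^x=1+x$ has infinitely many roots. All but finitely many satisfy $\Re x=\log|1+x|>0$. Hurwitz's theorem completes the proof.
\end{proof}

\begin{remark}
Here is an instance with specific sample sizes. For $\E(X_{1:6}|X_{10001:10105})$ we have $(L,M,R)=(10^4,5,99)$. With $\zeta=2+100x$, the quintic $10^{-10}(\zeta+1)\cdots(\zeta+5)\Phi(\zeta)$ has coefficients
$$
1,\quad5.25,\quad20.9245,\quad61.878\ldots,\quad120.805\ldots,\quad116.791\ldots
$$
in decreasing powers of $x$. So \eqref{Delta} is less than $48\cdot5040-517^2<0$. Hence $Z_0(2)\ge2$, and the conclusion of Th. \ref{examples} holds for this regression with $K=0$.
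\end{remark}

\subsection{Large samples}
By \eqref{exact} and Lem. \ref{second} we always have $d_p\le\min\{m-1,n-m\}$. We now show that linear growth does occur, and we find its rate.

Fix $\lambda,\mu,\rho>0$ and put $w_0=\lambda\mu/\rho$. With $\phi(w)=w\log w$ (principal branch, $\phi(0)=0$) let
\begin{align*}
\gamma(w)={}&\phi(w)+\phi(w+\lambda+\mu+\rho)-\phi(w+\lambda)-\phi(w+\mu)\\
&+\phi(\lambda)+\phi(\mu)+\phi(\rho)-\phi(\lambda+\rho)-\phi(\mu+\rho).
\end{align*}
Write $\ii$ for the imaginary unit. For $0\le x<w_0$ let $\eta(x)$ be the smallest positive root of $\Re\gamma(x+\ii\eta)=0$, and put
$$
\delta_{\lambda,\mu,\rho}(x)=-\tfrac1\pi\Im\gamma(x+\ii\eta(x)).
$$
For $x\ge w_0$ put $\delta_{\lambda,\mu,\rho}(x)=0$.

\begin{proposition}\label{zeros}
For $0\le x<w_0$ the root $\eta(x)$ exists and $\delta_{\lambda,\mu,\rho}(x)>0$. If $n\to\infty$, $(L,M,R)/n\to(\lambda,\mu,\rho)$, $\tau\ge0$ and $\tau/n\to x\in[0,\infty)$, then
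$$
Z_{L,M,R}(\tau)/n\longrightarrow\delta_{\lambda,\mu,\rho}(x).
$$
\end{proposition}

The proof is in the Appendix.

\begin{theorem}\label{large}
Let $n\to\infty$ and $(i,m-i,L,R)/n\to(\nu,\mu,\lambda,\rho)$, where all four limits are positive.
\begin{itemize}
\item[(i)] For every fixed $p\in[1,\infty)$,
$$
\frac{d_p}n\longrightarrow\delta_{\lambda,\mu,\rho}\left(\nu-\tfrac\nu p\right)+\delta_{\rho,\nu,\lambda}\left(\mu-\tfrac\mu p\right)>0 .
$$
\item[(ii)] Suppose also that $\lim i/m\ne\lim j/n$. Then $c=\delta_{\lambda,\mu,\rho}(\nu)+\delta_{\rho,\nu,\lambda}(\mu)$ is positive. For every fixed $K$, the uniform distribution belongs to a family of equivalent $C^K$-regular parents with support $[0,1]$ whose dimension is at least $(c-o(1))n$.
\end{itemize}
\end{theorem}

\begin{proof}
The limit in (i) follows from Th. \ref{main} and Prop. \ref{zeros}. Its first term is positive if $\lambda\mu\ge\rho\nu$, and its second term is positive if $\lambda\mu\le\rho\nu$.

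Since $\nu+\mu+\lambda+\rho=1$, the limits $\nu/(\nu+\mu)$ and $\nu+\lambda$ in (ii) differ exactly when $\lambda\mu\neq\rho\nu$. Then one of the two terms of $c$ is positive. Now apply Th. \ref{general}(ii) and Prop. \ref{zeros}.
\end{proof}

As an illustration, let $m$ and $n$ be odd and let both os's be sample medians. Then \eqref{balanced} holds, so the law of the regression determines the parent among continuous parents with a finite mean. If only $X_{i:m}$ is required to be integrable and $m/n\to1/2$, then Th. \ref{large} gives $d_1/n\to2\delta_{1/4,1/4,1/4}(0)\approx0.055$.

\begin{remark}\label{last}
The lower bounds do not need nested samples. If $r=o(n)$ in the setting of Th. \ref{large}, then \eqref{C} holds for large $n$. By Th. \ref{general} and Prop. \ref{zeros}, part (ii) remains true, and the limit in (i) is a lower bound for $\liminf d_p/n$.
\end{remark}

\section{Conclusion}
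For nested samples from a continuous parent, we have found exactly when the law of either regression determines the parent, and the largest dimension of the ambiguity when it does not. The two directions behave differently. Conditioning on an os from the original sample always determines the parent. Conditioning on an os from the extended sample does so for $m\le5$, but in large samples it can leave a number of free parameters proportional to $n$.

Two points are not settled here. For $r>0$ we have only a lower bound, and only under \eqref{C}. For $r=0$, the smallest value of $n-m$ that admits a counterexample lies between $7$ and $12$, and we have not determined it.

\section*{Appendix}

\begin{proof}[Proof of Lem. \ref{ode}]
The function $x(s)=e^{\kappa s}y(e^{-s})$ satisfies $x'=(C+D(s))x$, where $C=\kappa I-A(0)$ and $D(s)=O(e^{-s})$. We have to count the solutions that tend to zero as $s\to\infty$.

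Let $\Pi$ be the spectral projection of $C$ for the eigenvalues with negative real part. For $s\ge0$ we have $\|e^{sC}\Pi\|\le ce^{-\varepsilon s}$ with some $\varepsilon\in(0,1)$, while $\|e^{-sC}(I-\Pi)\|$ grows at most polynomially. For bounded continuous $x$ on $[s_0,\infty)$ put
$$
Jx(s)=\int_{s_0}^se^{(s-t)C}\Pi D(t)x(t)\,dt-\int_s^\infty e^{(s-t)C}(I-\Pi)D(t)x(t)\,dt .
$$
Then $|Jx(s)|\le c'e^{-\varepsilon s}\sup|x|$, with $c'$ independent of large $s_0$. So $I-J$ is invertible on the bounded continuous functions when $s_0$ is large. Moreover, $(Jx)'=CJx+Dx$. Hence $I-J$ maps the solutions of $x'=(C+D)x$ that tend to zero bijectively onto the solutions of $x'=Cx$ that tend to zero. The latter form a space of dimension $\operatorname{rank}\Pi$ and are $O(e^{-\varepsilon s})$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Prop. \ref{zeros}]
Write $\zeta=nw$ and $\Phi_n(w)=\Phi_{L,M,R}(\zeta)$. The sets
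$$
\Omega=\{\Re w\ge0,\ |w|>w_0\},\qquad
D=\{|w+\lambda|<w_0+\lambda,\ |\arg w|\le\tfrac{3\pi}4\}\cup\{0\}
$$
cover the closed right half-plane except for the point $w_0$.

\textbf{(i) The limit in $\Omega$.} The ratios of consecutive terms in \eqref{Phi} have modulus at most $LM/(R|\zeta|)$, and each of them tends to $w_0/w$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{outer}
\Phi_n(w)\longrightarrow\frac w{w-w_0}\quad\text{uniformly on }\Omega\cap\{|w|\ge w_0+\varepsilon\}.
\end{equation}

\textbf{(ii) The limit in $D$.} By \eqref{CV} and Lem. \ref{second}, $\Phi_n=G_n-B_n$, where
$$
G_n(w)=\frac{\binom{\zeta+L+M+R}{L+R}}{\binom{\zeta+L}L\binom{M+R}M},\qquad
B_n(w)=\sum_{s=L+1}^{L+R}\frac{\binom{\zeta+s-1}s\binom{L+M+R-s}M}{\binom{\zeta+L}L\binom{M+R}M}.
$$
The first term of $B_n$ is $\frac\zeta{L+1}\cdot\frac R{M+R}$. The ratio of the terms with indices $s+1$ and $s$ satisfies
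$$
\left|\frac{\zeta+s}{s+1}\cdot\frac{L+R-s}{L+M+R-s}\right|\le\max\left\{1,\frac{|\zeta+L|}{L+1}\right\}\frac R{M+R},
$$
by convexity of $t\mapsto|1+t(\zeta-1)|$. Since $w_0+\lambda=\lambda(\mu+\rho)/\rho$, on a compact subset of $D$ this bound is eventually at most a constant less than $1$. For fixed $s-L$ the ratio tends to $(w+\lambda)/(w_0+\lambda)$. Summing the geometric series, and using Stirling's formula for $G_n$, we get
\begin{equation}\label{inner}
B_n(w)\longrightarrow\frac w{w_0-w},\qquad\frac1n\log|G_n(w)|\longrightarrow\Re\gamma(w),
\end{equation}
uniformly on compact subsets of $D$. At each point of $\Omega\cap D$ the sequence $G_n=\Phi_n+B_n$ is bounded. Therefore
\begin{equation}\label{neg}
\Re\gamma\le0\quad\text{on }\Omega\cap D .
\end{equation}

\textbf{(iii) The curve $\Re\gamma=0$.} Direct calculation gives $\gamma(w_0)=0$ and
$$
e^{\gamma'(w)}=\frac{w(w+\lambda+\mu+\rho)}{(w+\lambda)(w+\mu)}=1+\frac{\rho(w-w_0)}{(w+\lambda)(w+\mu)}.
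$$
So $\gamma'<0$ on $(0,w_0)$ and $\gamma>0$ on $[0,w_0)$. Let $w=x+\ii t$ with $0\le x<w_0$ and $t>0$. Then $|\Im\gamma'(w)|<\pi$, and
$$
\Im\frac{(w+\lambda)(w+\mu)}{w-w_0}=t\left(1-\frac{(w_0+\lambda)(w_0+\mu)}{|w-w_0|^2}\right).
$$
Hence $\Im\gamma'(w)$ has the sign of $(w_0+\lambda)(w_0+\mu)-|w-w_0|^2$. Since $\partial_t\Re\gamma=-\Im\gamma'$, the function $t\mapsto\Re\gamma(x+\ii t)$ starts from a positive value, strictly decreases, and then strictly increases.

The half-line $x+\ii t$, $t\ge0$, lies in $D$ for $t$ in an interval $[0,t_2)$, and in $\Omega\cap D$ for $t$ in a non-empty interval $(t_1,t_2)$. By \eqref{neg}, $\eta(x)$ exists and is at most $t_1=(w_0^2-x^2)^{1/2}$. Moreover, $\Re\gamma<0$ for $\eta(x)<t<t_2$, and $\Im\gamma'>0$ at $t=\eta(x)$. By the implicit function theorem $\eta$ is smooth, with $\eta'=\Re\gamma'/\Im\gamma'$. Thus
$$
\frac d{dx}\Im\gamma(x+\ii\eta(x))=\frac{|\gamma'|^2}{\Im\gamma'}>0 .
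$$
As $x\to w_0$ the point $x+\ii\eta(x)$ tends to $w_0$, where $\gamma=0$. This proves that $\delta_{\lambda,\mu,\rho}(x)>0$.

\textbf{(iv) Counting the zeros.} Let $\Lambda=\{x\pm\ii\eta(x):0\le x<w_0\}\cup\{w_0\}$. Let $O$ be the union of the open right half-plane and two small discs around $\pm\ii\eta(0)$. We choose the discs with closures in $D$, and so small that in each of them the set $\Re\gamma=0$ is a smooth graph over the real axis. Put $v=\max\{\Re\gamma,0\}$ on $O\cap D$ and $v=0$ on the rest of $O$.

In $D$, the term $G_n$ dominates where $\Re\gamma>0$. Where $\Re\gamma<0$ we have $w\ne0$ and $\Phi_n\to w/(w-w_0)$. Together with \eqref{outer}, this has two consequences. First, the zeros of $\Phi_n$ in the closed right half-plane eventually lie in any given neighbourhood of $\Lambda$, and so in a fixed compact subset of $O$. Second, the subharmonic functions $v_n=n^{-1}\log|\Phi_n|$ converge to $v$ almost everywhere in $O$.

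The $v_n$ are uniformly bounded above. In the two discs this follows from \eqref{inner}, and for $\Re w\ge0$ from $|\Phi_n(w)|\le\Phi_n(0)=G_n(0)$. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence convergent in $L^1_{\rm loc}$, see H\"ormander (1990), Th. 4.1.9. Applying this to every subsequence, we get $v_n\to v$ in $L^1_{\rm loc}(O)$. Therefore the measures $\frac1{2\pi}\Delta v_n$, which give mass $1/n$ to each zero of $\Phi_n$, converge vaguely in $O$ to $\frac1{2\pi}\Delta v$.

The limit measure has no atom at $w_0$, since $v$ is bounded near that point. Elsewhere it is carried by the curve $\Re\gamma=0$ in $O\cap D$. The normal derivative of $v$ jumps by $|\gamma'|$ across this curve, so the measure equals $\frac1{2\pi}|d\Im\gamma|$ along it. In particular, vertical lines have measure zero. It follows that $Z_{L,M,R}(\tau)/n$ tends to the measure of $\Lambda\cap\{\Re w>x\}$. For $x\ge w_0$ this set is empty. For $x<w_0$ it consists of two conjugate arcs, and by (iii) each has measure $-\frac1{2\pi}\Im\gamma(x+\ii\eta(x))$.
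\end{proof}

\vspace*{0.8cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Ahsanullah, M., Nevzorov, V.B.}, Generalized spacings of order statistics from extended sample. \emph{J. Statist. Plann. Infer.} \textbf{85} (2000), 75-83.

\item \textsc{Bieniek, M., Maciag, K.}, Uniqueness of characterization of absolutely continuous distributions by regressions of generalized order statistics. \emph{Adv. Statist. Anal.} \textbf{102} (2018), 359-380.

\item \textsc{Cho, J., Luo, Y., Xiao, R.}, Deconvolution from two order statistics. arXiv:2403.17777 (2024).

\item \textsc{Coddington, E.A., Levinson, N.}, \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\item \textsc{Do\l egowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205-218.

\item \textsc{Gantmacher, F.R.}, \emph{The Theory of Matrices}, Vol. 2. Chelsea, 1959.

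\item \textsc{Gupta, R.C., Kirmani, S.N.U.A.}, Characterization based on convex conditional mean function. \emph{J. Statist. Plann. Infer.} \textbf{138} (2008), 964-970.

\item \textsc{H\"ormander, L.}, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.

\item \textsc{Janson, S., Norfolk, T.S.}, Zeros of sections of the binomial expansion. arXiv:0903.3866 (2009).

\item \textsc{L\'opez-Bl\'azquez, F., Salamanca-Mi\~no, B.}, Maximal correlation in a non-diagonal case. \emph{J. Multivar. Anal.} \textbf{131} (2014), 265-278.

\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Mattner, L.}, Some incomplete but boundedly complete location families. \emph{Ann. Statist.} \textbf{21} (1993), 2158-2162.

\item \textsc{Newey, W.K., Powell, J.L.}, Instrumental variable estimation of nonparametric models. \emph{Econometrica} \textbf{71} (2003), 1565-1578.

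\item \textsc{Papadatos, N., Xifara, T.}, A simple method for obtaining the maximal correlation coefficient and related characterizations. \emph{J. Multivar. Anal.} \textbf{118} (2013), 102-114.

\item \textsc{Rossberg, H.-J.}, Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to. \emph{Math. Operationsforsch. Statist.} \textbf{3} (1972), 207-216.

\item \textsc{Szeg\H o, G.}, \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.} \textbf{23} (1924), 50-64.

\item \textsc{Weso\l owski, J., Gupta, A.K.}, Linearity of convex mean residual life time. \emph{J. Statist. Plann. Infer.} \textbf{99} (2001), 183-191.
\end{enumerate}

\end{document}
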